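\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Sharp Convexity Threshold for Capital Injections under Bankruptcy Costs with Applications to Fair and Local Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a regulator who makes one preemptive capital injection into a financial network that then clears with bankruptcy costs. In general this problem is nonconvex and NP-hard, and treating indistinguishable banks equally can be far from optimal. We show that enough idiosyncratic asset risk removes these obstacles, and for diversified networks we determine how much is needed.

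We assume that the solvency of each bank depends on an independent asset component whose density is smooth and log-Lipschitz in the relevant range. The other external assets may be arbitrarily correlated. Let $\varepsilon$ be the ratio of the bankruptcy cost to the scale of this component, and let $\alpha$ bound single exposures relative to the size of the creditor. Our main result is that the expected loss is exactly convex in the injections if $\varepsilon\le 1-C\alpha$. The constant $C$ depends only on the interbank share of the balance sheets and the regularity of the densities. A second, explicit condition covers concentrated exposures. The threshold is sharp. A margin of order $\alpha$ is necessary, and for every $\varepsilon>1$ the optimum is NP-hard to approximate and fairness can cost a fixed fraction of total liabilities, however small the exposures are.

Under either convexity condition, some optimal allocation is fair and the optimum can be approximated in randomized polynomial time. Moreover, one global number together with $K$-hop information suffices for an excess cost of $\mathcal O(\log K/K)$ per unit of liabilities, for any number of banks.
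\end{abstract}

\tableofcontents

\section{Introduction}

Banks are linked by mutual debts, so the failure of one institution can pass losses to many others. A regulator who wants to contain these losses has to decide where additional capital is most useful. In the clearing model of Eisenberg and Noe \cite{EN}, losses are convex in capital, and optimal injections can be found by linear programming \cite{LLPP}. This structure is lost when a default destroys part of the assets of the failing bank, as in the model of Rogers and Veraart \cite{RV}. Payments then jump at the solvency boundary, and optimal bailouts become NP-hard \cite{JP,EW,KKZ}. The set-valued systemic risk measures of \cite{FRW} lose their convexity and are computed by mixed-integer programming \cite{AM}.

An intervention also has to be justified to the banks concerned. Detering, Grell and Meyer-Brandis \cite{DGM} therefore consider policies that combine one global decision with local decisions. Their policies are fair, in that indistinguishable banks are treated equally, and transparent, in that a local decision uses only a $K$-hop neighborhood. Their convergence guarantees concern stationary points, and the cost of the two restrictions is explored numerically. In their deterministic Symmetric Stars network, a collapse can only be avoided by favoring one of two identical banks. This raises the question of when fair and transparent interventions can be optimal in the presence of bankruptcy costs.

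In this work, we answer this question for a single preemptive decision, when every bank carries some risk of its own. For an isolated bank, such risk smooths the jump at default. The expected loss is then convex if the ratio $\varepsilon$ of the bankruptcy cost to the scale of the risk is at most one. In a network this argument is not enough. Creditors are hit by realized jumps rather than by their expectations, the jumps trigger further defaults, and losses return along cycles. These effects can indeed destroy convexity. We prove that they lower the threshold only by an amount proportional to the largest single exposure.

Two earlier approaches to tractability are closest to ours. Klages-Mundt and Minca \cite{KM} randomize the failure thresholds in a cross-holding model. Under a submodularity condition on the threshold distributions, they apply results on influence maximization \cite{KKT,MR} and obtain an approximation factor close to $1-1/e$. The idea that random thresholds make interventions easier comes from this line of work. Convexity is a different property, and it yields arbitrary accuracy as well as fair optimizers. Dasaratha, Venkatesh and Vohra \cite{DVV} obtain asymptotically optimal index policies for large, sufficiently dense stochastic block models by passing to a graphon. Our convexity statements are exact and concern a given finite network, without a random graph model. We are not aware of an earlier result of this kind for clearing with bankruptcy costs.

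All results assume independent idiosyncratic assets with log-Lipschitz densities (Assumption~\ref{ass:risk}). Writing $\rho$ for the interbank share and $\alpha$ for the largest relative exposure, our contributions are the following.
\begin{itemize}
\item The expected loss is convex on every network if $\varepsilon\le(1-\rho)^2/(1+3\rho)$, provided that the same scale bounds the slope of the log-densities from both sides (Theorem~\ref{thm:all}).
\item Under an additional bound on second derivatives of the densities, it is convex if $\varepsilon\le1-C\alpha$ (Theorem~\ref{thm:sharp}). The order of this margin is optimal (Example~\ref{ex:margin}).
\item For every $\varepsilon>1$, approximating the optimum is NP-hard and fairness can have a cost proportional to the size of the system, even for arbitrarily small $\alpha$ and $\rho$ (Theorem~\ref{thm:hard}).
\item Under either convexity condition, fairness is free, stationary allocations are optimal, and the optimum can be approximated in randomized polynomial time. Global-local rules of depth $K$ lose $\mathcal O(\log K/K)$ per unit of liabilities (Theorem~\ref{thm:policy}).
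\end{itemize}

The proof writes the Hessian of the expected loss as an average over completed default cascades. For each completed cascade we derive an exact recursion for the rows of the corresponding Hessian. We then compare its solution with a mean-field Hessian, which is a sum of squares. The error in the row of a solvent bank is proportional to the default hazard of that bank. It can therefore be absorbed by the curvature that the same bank contributes, even when default probabilities differ widely.

Section~\ref{sec:model} describes the intervention problem and Section~\ref{sec:rules} the allocation rules. Section~\ref{sec:analysis} states the threshold results, and Section~\ref{sec:applications} applies them to fair and local control. All proofs are in the appendix.

\section{Intervention Problem on Financial Networks}\label{sec:model}

There are $n$ banks, indexed by $[n]$. Bank $i$ owes $L_{ij}\ge0$ to bank $j$, where $L_{ii}=0$. Its total liabilities, including those to outside creditors, are $\bar p_i>0$, and we write $|\bar p|:=\sum_i\bar p_i$. The regulator chooses an injection from
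\[
\mathcal X:=\Bigl\{x:\ 0\le x\le\bar x,\ \sum_ix_i\le B\Bigr\}.
\]
Here $B\in[0,\infty]$ is the budget, and $\bar x_i=0$ means that bank $i$ is not eligible. Inequalities between vectors or matrices are entrywise.

After the injection, the external assets of bank $i$ take the value $x_i+R_i+Z_i$. The market components $R_i=R_i(\zeta)\ge0$ are functions of a common random factor $\zeta$ and may have any joint law. The idiosyncratic components $Z_i\ge0$ are independent of each other and of $\zeta$. They may also represent the regulator's uncertainty about the individual balance sheets.

Fix a recovery rate $\beta\in(0,1)$. Following \cite{RV}, the payment vector is the greatest $p\in[0,\bar p]$ with
\begin{equation}\label{eq:clearing}
p_i=\begin{cases}\bar p_i,&\text{if }\mathsf a_i(p)\ge\bar p_i,\\ \beta\,\mathsf a_i(p),&\text{otherwise,}\end{cases}
\qquad
\mathsf a_i(p):=x_i+R_i+Z_i+\sum_j\frac{L_{ji}}{\bar p_j}p_j .
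\end{equation}
For a cost of capital $\kappa\ge0$, the regulator minimizes
\[
J(x):=\kappa\sum_ix_i+\Phi(x),\qquad \Phi(x):=\E\sum_i(\bar p_i-p_i),
\]
over $\mathcal X$. We denote the minimum by $J^*$. This objective corresponds to the one-step reward of \cite{DGM} with intervention cost $1+\kappa$, without fire sales or a default penalty.

The network enters our conditions only through two numbers $\rho,\alpha\in(0,1)$ such that
\begin{equation}\label{eq:network}
\beta\sum_jL_{ij}\le\rho\bar p_i,\qquad \beta\sum_jL_{ji}\le\rho\bar p_i,\qquad \beta\max_jL_{ji}\le\alpha\bar p_i\qquad\text{for all }i.
\end{equation}
If all its debtors pay in full, bank $i$ is solvent exactly when $Z_i$ is at least
\[
u_i(x):=\bar p_i-\sum_jL_{ji}-x_i-R_i .
\]

\begin{assumption}[Idiosyncratic risk]\label{ass:risk}
There are $\bar\sigma>0$, $M\ge1$ and $z_1,\dots,z_n\ge0$ with the following properties. Almost surely $u_i(\bar x)>z_i$. On $(z_i,\infty)$, the law of $Z_i$ has a twice continuously differentiable density $f_i$, and with $\sigma_i:=\bar\sigma\bar p_i$,
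\begin{equation}\label{eq:loglip}
-f_i/\sigma_i\le f_i'\le Mf_i/\sigma_i .
\end{equation}
\end{assumption}

The first condition says that no bank can be solvent without its idiosyncratic assets. It implies that \eqref{eq:network} always holds with $\rho=\alpha=\beta$. The central quantity is the ratio
\[
\varepsilon:=\frac{1-\beta}{\beta\,\bar\sigma}.
\]
For an isolated bank, differentiation gives $\Phi''=\beta\,\E[f_1(u_1)+\varepsilon\sigma_1f_1'(u_1)]$. This is nonnegative for $\varepsilon\le1$. It is negative for $\varepsilon>1$ if $Z_1$ is exponential with mean $\sigma_1$.

\begin{remark}
If $z_i>0$, lognormal and gamma densities satisfy \eqref{eq:loglip}, and also \eqref{eq:second} below, for suitable $\bar\sigma$ and $M$. For a gamma law with shape at least one, $\sigma_i$ can be taken to be its scale parameter. Since $Z_i\ge\bar p_i$ guarantees solvency, the law of $Z_i$ may be rearranged on $[\bar p_i,\infty)$ before the assumption is checked.
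\end{remark}

\section{Global-Local Allocation Rules}\label{sec:rules}

We adapt the two requirements of \cite{DGM} to this problem. The features of bank $i$ are $\bar p_i$, $\bar x_i$, its total interbank claims, the function $R_i$ and the law of $Z_i$. Two banks are adjacent if one owes the other a positive amount. The $K$-hop neighborhood of $i$ consists of the banks within distance $K$ of $i$, with their features and mutual liabilities.

\begin{definition}[Fairness]
An allocation is fair if it is invariant under every permutation of the banks that preserves $L$ and the features.
\end{definition}

\begin{definition}[Global-local rule]
A global-local rule of depth $K$ first computes a number $\mu$ from the network and the budget, independently of how the banks are labeled. It then computes each $x_i$ by applying one common function to $\mu$ and the isomorphism class of the rooted $K$-hop neighborhood of $i$. Both steps may use the model constants and the law of $\zeta$.
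\end{definition}

Such a rule is deterministic and returns fair allocations. Once $\mu$ has been announced, each injection can be verified from local data.

\section{Convexity and Hardness Analysis}\label{sec:analysis}

\subsection{Convexity below the Threshold}

Our first result has an explicit constant and does not restrict single exposures.

\begin{theorem}[Convexity on arbitrary networks]\label{thm:all}
Let Assumption~\ref{ass:risk} hold with $M=1$. If
\[
\varepsilon\le\frac{(1-\rho)^2}{1+3\rho},
\]
then $\Phi$ is convex on $[0,\bar x]$.
\end{theorem}

For example, $\rho=0.2$ allows $\varepsilon\le0.4$. The main result shows that diversified networks attain the threshold of an isolated bank, whatever their interbank share.

\begin{theorem}[Sharp convexity threshold]\label{thm:sharp}
For all $\rho\in(0,1)$ and $M\ge1$ there is a constant $C=C(\rho,M)>0$ with the following property. Let Assumption~\ref{ass:risk} hold, and suppose that
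\begin{equation}\label{eq:second}
|f_i''|\le Mf_i/\sigma_i^2\quad\text{on }(z_i,\infty)\text{ for all }i.
\end{equation}
If $\varepsilon\le1-C\alpha$, then $\Phi$ is convex on $[0,\bar x]$.
\end{theorem}

The constant does not depend on the number of banks, their degrees or their default probabilities. The network may contain cycles, and the market shock may cause system-wide defaults. The term $C\alpha$ reflects a real network effect.

\begin{example}[A margin of order $\alpha$ is necessary]\label{ex:margin}
Let $\alpha\le\rho<\beta$ and $1-\alpha\rho/64<\varepsilon\le1$, and put $b:=(1-\beta)/\beta$. Consider a star with $\bar p_i=1$ and $R_i=0$, whose center owes $\alpha/\beta$ to each of $\lfloor\rho/\alpha\rfloor$ leaves. Let $Z_i$ be exponential, with mean $b/\varepsilon$ at the center and $2b$ at the leaves. Choose $\bar x$ so that all $u_i(\bar x)$ are positive and sufficiently small. Then Assumption~\ref{ass:risk} and \eqref{eq:second} hold with $M=1$, but $\Phi$ is not convex.
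\end{example}

\subsection{Hardness above the Threshold}

\begin{theorem}[Hardness and cost of fairness]\label{thm:hard}
Fix $\beta,\rho,\alpha\in(0,1)$ and $\varepsilon>1$. There are $\kappa,c>0$ and a family of networks with $\bar p_i=1$ and $B=\infty$, satisfying \eqref{eq:network}, Assumption~\ref{ass:risk} and \eqref{eq:second} with these parameters and $M=1$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item It is NP-hard to approximate $J^*$ within $c|\bar p|$ on this family.
\item The family contains arbitrarily large networks on which every fair allocation satisfies $J(x)\ge J^*+c|\bar p|$.
\end{enumerate}
\end{theorem}

\section{Applications to Fair and Local Control}\label{sec:applications}

\subsection{Optimality Guarantees}

\begin{theorem}[Fair, local and efficient interventions]\label{thm:policy}
Under the conditions of Theorem~\ref{thm:all} or Theorem~\ref{thm:sharp}, the following hold, with constants depending only on $\beta,\bar\sigma,\rho$ and $M$.
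\begin{enumerate}[label=(\roman*)]
\item Every constrained stationary point of $J$ on $\mathcal X$ is a global minimizer. Replacing a lottery over $\mathcal X$ by its mean never increases the expected cost.
\item Some minimizer is fair.
\item For every $K\ge2$ there is a global-local rule of depth $K$ whose output $x\in\mathcal X$ satisfies
\[
J(x)-J^*\le C\,\frac{\log K}{K}\,|\bar p| .
\]
\item For $\delta\in(0,1)$, an allocation $x\in\mathcal X$ with $\E J(x)-J^*\le\delta|\bar p|$ can be computed with a number of samples of $(R,Z)$ and of arithmetic operations that is polynomial in $n$ and $1/\delta$.
\end{enumerate}
\end{theorem}

The global number in (iii) is a shadow price for the budget. Together, Theorems~\ref{thm:sharp}--\ref{thm:policy} show that, as $\alpha\to0$, worst-case tractability and the optimality of equal treatment break down at the same point $\varepsilon=1$. Under the convexity conditions, the sets $\{x\in[0,\bar x]:\Phi(x)\le c\}$ of acceptable allocations are also convex, in contrast to the finite-scenario setting of \cite{AM}.

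\subsection{Scope of the Results}

The theorems concern one decision with continuous injections, followed by a complete default cascade. They do not cover fire sales or the infinite-horizon problem with permanent defaults in \cite{DGM}. Part (i) refers to stationarity in the allocation and not in the parameters of a neural network, and the rule in (iii) is constructed rather than learned. Finally, the required amount of risk can be substantial. The value $\varepsilon=1$ corresponds to $\bar\sigma=1/19$ for $\beta=0.95$ and to $\bar\sigma=1/4$ for $\beta=0.8$.

\section{Appendix}

We first rewrite clearing as a cascade that can be restarted, and derive the recursion for the Hessian. We then prove the two convexity theorems, the lower bounds and the optimality guarantees. Except in Subsection~\ref{app:lower}, we assume $\varepsilon\le1$.

\subsection{Cascade representation}

Let $e_k$ denote the unit vectors, and set
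\[
b_j:=\frac{1-\beta}{\beta}\bar p_j=\varepsilon\sigma_j,\qquad A_{jk}:=\frac{\beta L_{kj}}{\bar p_k},\qquad G:=(I-A)^{-1},\qquad F:=GA=G-I .
\]
With $\Theta:=1/(1-\rho)$, condition \eqref{eq:network} gives
\begin{equation}\label{eq:matrix}
\begin{gathered}
\1^\top A\le\rho\1^\top,\qquad \1^\top G\le\Theta\1^\top,\qquad A\sigma\le\rho\sigma,\\
G\sigma\le\Theta\sigma,\qquad F\sigma\le\rho\Theta\sigma,\qquad F_{jk}\sigma_k\le\alpha\Theta\sigma_j .
\end{gathered}
\end{equation}
The last inequality follows by applying $G$ to $\sigma_kAe_k\le\alpha\sigma$. We use \eqref{eq:matrix} throughout. For a matrix $U$, we write $U_k$ for its $k$-th row and $\|U_k\|:=\sum_j|U_{kj}|\sigma_j$. Since $2|v_kv_j|\le v_k^2\sigma_j/\sigma_k+v_j^2\sigma_k/\sigma_j$, a symmetric $U$ satisfies
\begin{equation}\label{eq:schur}
|v^\top Uv|\le\sum_k\|U_k\|\,v_k^2/\sigma_k .
\end{equation}

\subsubsection{States and restarts}

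Call $t_j:=Z_j-u_j(x)$ the buffer of bank $j$, and define its response by
\begin{equation}\label{eq:response}
S_j(X):=(X_j-t_j+b_j)\1_{\{X_j>t_j\}} .
\end{equation}
If $X_j$ is the loss of bank $j$ on its interbank claims, then \eqref{eq:clearing} reads $\bar p_j-p_j=\beta S_j(X)$. Hence $X$ is the least nonnegative solution of
\begin{equation}\label{eq:cascade}
X=a+AS(X)
\end{equation}
with $a=0$. Using a shock $a\ge0$ in \eqref{eq:cascade} gives the same shortfalls as replacing $x$ by $x-a$. This also defines $\Phi$ for all $x\le\bar x$.

We will further allow banks to be \emph{immune}, meaning $t_j=\infty$, or \emph{linear}, meaning $S_j(X)=X_j$. All responses are nondecreasing, left-continuous and bounded by $X_j$ plus a constant. So the least nonnegative solution $X$, which we call the cascade, is the increasing limit of the iteration started at zero, and it is monotone in $a$ and $S$. If $a'\ge a$ and $S'\ge S$, it follows that the difference $V=X'-X$ of the cascades is the least nonnegative solution of
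\begin{equation}\label{eq:twostage}
V=a'-a+A\bigl(S'(X+V)-S(X)\bigr).
\end{equation}

\begin{definition}[State]
A state $\omega$ consists of a set $D$ of linear banks and of laws of independent buffers $t_j\in[0,\infty]$ for $j\notin D$. On $[0,\infty)$, the law of $t_j$ has a $C^2$ density $g_j$ satisfying \eqref{eq:loglip}. We put $\lambda_j:=g_j(0)$ for $j\notin D$ and $\lambda_j:=0$ for $j\in D$. For a fixed weight vector $w\ge0$, let
\[
\Psi^\omega(a):=\E\,w^\top S(X),\qquad a\ge0 .
\]
The states $\omega+k$ and $\omega-k$ are obtained by making $k$ linear and immune, respectively.
\end{definition}

In every state, $S(X)\le X+b$ and $g_j(y+h)\ge g_j(y)e^{-h/\sigma_j}$ for $h\ge0$. Therefore
\begin{equation}\label{eq:basic}
X\le Ga+\eta\sigma,\qquad \sigma_jg_j(y)\le\Prob(t_j\ge y),\qquad \lambda_j\sigma_j\le1,\qquad\text{where }\eta:=\varepsilon\rho\Theta .
\end{equation}

After a cascade with shock $a$, let $D':=D\cup\{j\notin D:X_j>t_j\}$. Let $\omega^a$ be the random state with linear set $D'$ and densities $g_j(y+\cdot)/\Prob(t_j\ge y)$, evaluated at $y=X_j$. The next lemma is the deferred revelation of thresholds familiar from \cite{KKT,MR}.

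\begin{lemma}[Restart]\label{lem:restart}
Given $(D',X)$, the residual buffers $t_j-X_j$, $j\notin D'$, are independent and have the laws prescribed by $\omega^a$. For $a,a'\ge0$,
\begin{equation}\label{eq:markov}
\Psi^\omega(a+a')=\Psi^\omega(a)+\E\,\Psi^{\omega^a}(a').
\end{equation}
Moreover, there is a random state $\omega$ such that, with $w=\1$,
\begin{equation}\label{eq:phi}
\Phi(x)=\Phi(\bar x)+\beta\,\E\,\Psi^\omega(\bar x-x)\qquad\text{for all }x\le\bar x .
\end{equation}
\end{lemma}

\begin{proof}
For $\mathcal D\supset D$, let $X^{\mathcal D}\le X$ be the cascade in which the banks outside $\mathcal D$ are immune. It depends only on buffers in $\mathcal D$. If $t_j\ge X_j^{\mathcal D}$ for all $j\notin\mathcal D$, then $X^{\mathcal D}$ solves \eqref{eq:cascade} and thus equals $X$. Hence
\[
\{D'=\mathcal D\}=\{t_j<X^{\mathcal D}_j\text{ for }j\in\mathcal D\setminus D\}\cap\{t_j\ge X_j^{\mathcal D}\text{ for }j\notin\mathcal D\},
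\]
which proves the first claim. The increment $S_j(X+V)-S_j(X)$ equals $V_j$ for $j\in D'$. For $j\notin D'$ it is the response \eqref{eq:response} with buffer $t_j-X_j$. So \eqref{eq:markov} follows from \eqref{eq:twostage}.

The argument does not use that buffers are nonnegative. Apply it, conditionally on $\zeta$, to $t_j=Z_j-u_j(\bar x)$. A residual buffer is then the excess of $Z_j$ over the level $u_j(\bar x)+X_j>z_j$. By Assumption~\ref{ass:risk}, these buffers form a state, and \eqref{eq:phi} follows.
\end{proof}

\subsubsection{Moment bounds}

Let $N_j$ be the indicator of $j\in D'\setminus D$, and put $Y_j:=X_j+\sigma_jN_j$.

\begin{lemma}[Moments of a cascade]\label{lem:moments}
In every state, with $\hat a:=Ga$, we have $\E X\le\hat a$, $\E S(X)\le\hat a$, $\E Y\le2\hat a$ and
\begin{equation}\label{eq:secondmoment}
\E[X_kY_l]\le2\hat a_k\hat a_l+2\alpha\Theta\sigma_k(G\hat a)_l\qquad\text{for all }k,l.
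\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $t_j$ stochastically dominates an exponential variable with mean $\sigma_j$, and $b_j\le\sigma_j$. By monotonicity we may assume that $t_j$ has this exponential law and that $b_j=\sigma_j$. Put $W_j:=\sigma_jN_j-\min(X_j,t_j)$ for $j\notin D$ and $W_j:=0$ for $j\in D$. Then $S(X)=X+W$, and so $X=\hat a+FW$.

For fixed $y\ge0$, the variable $\sigma_j\1_{\{t_j<y\}}-\min(y,t_j)$ has mean zero and variance $\sigma_j^2\Prob(t_j<y)$. Evaluate $W$ along the iteration that converges to $X$, revealing in each round the buffers that have been exceeded. The next iterate is determined by the revealed information, and the residual buffers of the survivors are independent exponentials. We obtain a bounded martingale that converges to $W$ and whose increments have conditionally independent coordinates. Thus
\[
\E W=0,\qquad \E[W_jW_l]=0\quad(j\ne l),\qquad \E W_j^2=\sigma_j^2\,\E N_j .
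\]
It follows that $\E X=\E S(X)=\hat a$ and $\sigma_j\E N_j=\E\min(X_j,t_j)\le\hat a_j$ for $j\notin D$. Finally, $Y_l\le2X_l+W_l$ and $2F+I\le2G$ give
\[
\E[X_kY_l]\le2\hat a_k\hat a_l+2\sum_jF_{kj}\sigma_jG_{lj}\hat a_j ,
\]
and $F_{kj}\sigma_j\le\alpha\Theta\sigma_k$ completes the proof.
\end{proof}

\subsubsection{Derivative identities}

\begin{lemma}[Reduction to zero shock]\label{lem:corner}
The function $\Psi^\omega$ is $C^2$ on $[0,\infty)^n$. With $H^\omega:=\nabla^2\Psi^\omega(0)$,
\begin{equation}\label{eq:mixture}
\nabla^2\Psi^\omega(a)=\E\,H^{\omega^a},\qquad\text{and}\qquad H^\omega_k=(A^\top H^\omega)_k\quad\text{for }k\in D.
\end{equation}
If, for $w=\1$ and every state, $v^\top H^\omega v\ge0$ for all $v$ vanishing on $D$, then $\Phi$ is convex.
\end{lemma}

\begin{proof}
Let $I_D$ be the coordinate projection onto $D$, and put $\tilde a:=(I-AI_D)^{-1}a$. Every nonnegative solution of \eqref{eq:cascade} is at least $\tilde a$. Subtracting $I_D\tilde a$ from it gives
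\begin{equation}\label{eq:linear}
\Psi^\omega(a)=w^\top I_D\tilde a+\Psi^\omega\bigl((I-I_D)\tilde a\bigr).
\end{equation}
It therefore suffices to prove smoothness for shocks that vanish on $D$. For these, $S(X)=0$ unless $t_k<a_k$ for some $k\notin D$. Such a bank acts as a linear bank with shock $a_k-t_k+b_k$. By inclusion and exclusion,
\[
\Psi^\omega(a)=\sum_{\emptyset\ne\mathcal K\subset[n]\setminus D}(-1)^{|\mathcal K|+1}\int_{\prod_{k\in\mathcal K}[0,a_k]}\Psi^{\omega+\mathcal K}\Bigl(a+\sum_{k\in\mathcal K}(b_k-t_k)e_k\Bigr)\prod_{k\in\mathcal K}g_k(t_k)\,dt_k .
\]
Rescale each integration interval to $[0,1]$ and use induction on $n-|D|$, starting from the linear case $D=[n]$. This shows that $\Psi^\omega$ is $C^2$. For a fixed network, it also bounds the derivatives on compact sets in terms of local $C^2$ norms of the $g_j$. By \eqref{eq:basic}, these bounds are uniform over the values of $\omega^a$. We may thus differentiate \eqref{eq:markov} twice at $a'=0$, which gives the first identity.

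By \eqref{eq:linear}, $H^\omega$ annihilates $e_k-Ae_k$ for $k\in D$, which is the second identity. These vectors and the $e_j$ with $j\notin D$ are the columns of $I-AI_D$, so they form a basis. Under the final hypothesis, every $H^\omega$ is therefore positive semidefinite. Convexity follows from \eqref{eq:mixture} and \eqref{eq:phi}.
\end{proof}

Now fix $k\notin D$. Let $X$ be the cascade of the state $\omega-k$ with shock $a$, and define
\begin{equation}\label{eq:Q}
\begin{gathered}
\omega':=(\omega-k)^a+k,\qquad P(y):=\Psi^{\omega'}(ye_k),\\
Q:=\lambda_kP(X_k)+\int_0^{X_k}g_k'(X_k-y)P(y+b_k)\,dy .
\end{gathered}
\end{equation}
Since $k$ is linear in $\omega'$, Lemma~\ref{lem:moments} gives $w_ky\le P(y)\le(G^\top w)_k\,y$.

\begin{lemma}[Row recursion]\label{lem:recursion}
For $k\notin D$, let $\omega_y:=(\omega+k)^{ye_k}$. The limits $q_{kj}:=\lim_{\tau\downarrow0}\tau^{-1}\E Q$, taken along $a=\tau e_j$, exist, and
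\begin{equation}\label{eq:recursion}
H^\omega_k=q_k+\lambda_k\int_0^{b_k}\E\,(A^\top H^{\omega_y})_k\,dy .
\end{equation}
\end{lemma}

\begin{proof}
After the cascade of $\omega-k$, raise the response of $k$ so that $S_k'(X+V)=V_k+y$ for some $y\ge0$. By \eqref{eq:twostage} and Lemma~\ref{lem:restart}, $V+ye_k$ is a cascade of $\omega'$ with shock $ye_k$. The conditional expected increase of the weighted loss is thus $P(y)$.

Making $k$ linear and adding a shock $he_k$ corresponds to $y=X_k+h$. Restoring the buffer $t_k$, which is independent of $(X,\omega')$, has no effect if $t_k\ge X_k$. Otherwise it corresponds to $y=X_k-t_k+b_k$. Hence
\begin{align*}
\Psi^{\omega+k}(a+he_k)&=\Psi^{\omega-k}(a)+\E P(X_k+h),\\
\Psi^{\omega}(a)&=\Psi^{\omega-k}(a)+\E\int_0^{X_k}g_k(X_k-y)P(y+b_k)\,dy .
\end{align*}
As $k$ is immune in $\omega-k$, none of $\Psi^{\omega-k}(a)$, $P$ and $X_k-a_k$ depends on $a_k$. Differentiate the second identity in $a_k$, and use the first with $h=b_k$ and $h=0$. This yields
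\[
\partial_k\Psi^\omega(a)=\lambda_k\bigl(\Psi^{\omega+k}(a+b_ke_k)-\Psi^{\omega+k}(a)\bigr)+\E Q .
\]
So $\E Q$ is a $C^1$ function of $a$, and it vanishes at $a=0$. Differentiating in $a_j$ at zero gives
\[
H^\omega_{kj}=q_{kj}+\lambda_k\int_0^{b_k}\partial_k\partial_j\Psi^{\omega+k}(ye_k)\,dy .
\]
Since $k$ is linear in $\omega_y$, the two identities in \eqref{eq:mixture} turn this into \eqref{eq:recursion}.
\end{proof}

\begin{lemma}[Uniform Hessian bounds]\label{lem:uniform}
Let $\gamma:=1+M\varepsilon\Theta e^{M\eta}$. For $k\notin D$, with $X$ as in \eqref{eq:Q} and $a=\tau e_j$,
\begin{equation}\label{eq:qbound}
|q_{kj}|\le\gamma\lambda_k(G^\top w)_k\limsup_{\tau\downarrow0}\tau^{-1}\E X_k\le\gamma\lambda_k(G^\top w)_kG_{kj}.
\end{equation}
For every state and every $k$, we have $\|H_k^\omega\|\le\gamma\Theta\,(G^\top G^\top w)_k$.
\end{lemma}

\begin{proof}
We have $|g_k'(y)|\le M\lambda_ke^{My/\sigma_k}/\sigma_k$, $X_k\le\eta\sigma_k+\mathcal O(\tau)$ and $\eta+\varepsilon=\varepsilon\Theta$. Thus $|Q|\le(\gamma+\mathcal O(\tau))\lambda_k(G^\top w)_kX_k$, and Lemma~\ref{lem:moments} gives \eqref{eq:qbound}.

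The vector $\nu:=\gamma\Theta G^\top G^\top w$ satisfies $\nu=\gamma\Theta G^\top w+A^\top\nu$. We prove $\|H_k^\omega\|\le\nu_k$ by induction on $n-|D|$. For $k\notin D$, it follows from \eqref{eq:recursion}, \eqref{eq:qbound} and $\lambda_kb_k\le\lambda_k\sigma_k\le1$. For $k\in D$, \eqref{eq:mixture} gives $\|H_k^\omega\|-\nu_k\le\rho\max_l(\|H^\omega_l\|-\nu_l)^+$. This maximum must therefore be zero.
\end{proof}

\subsection{Proofs of the convexity theorems}

In this subsection $w=\1$, so that $G^\top w\le\Theta\1$.

\subsubsection{Arbitrary networks}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\Lambda$ be the supremum of $\|H^\omega_k\|$ over all states and banks, which is finite by Lemma~\ref{lem:uniform}. By \eqref{eq:mixture}, \eqref{eq:recursion} and \eqref{eq:qbound}, $\Lambda\le\max\{\rho\Lambda,\gamma\Theta^2+\varepsilon\rho\Lambda\}$. Hence $\Lambda\le\gamma\Theta^2/(1-\varepsilon\rho)$.

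Fix $k\notin D$. The integral term in \eqref{eq:recursion} has norm at most
\[
\lambda_k\sigma_k\,\varepsilon\rho\Lambda\le\lambda_k\sigma_k\frac{\gamma\Theta\eta}{1-\varepsilon\rho}.
\]
For $a=\tau e_k$ we have $X_k=\tau$ and $\omega'=\omega+k$, so
\[
q_{kk}=\lambda_kP'(0)+g_k'(0)P(b_k)\ge\lambda_k(1-\varepsilon\Theta).
\]
For $a=\tau e_j$ with $j\notin D$ and $j\ne k$, we have $X_k=0$ unless $t_j<\tau$. This event has probability at most $\tau/\sigma_j$. On it, $j$ acts as a linear bank with shock at most $\tau+b_j$. Lemma~\ref{lem:moments} gives $\E X_k\le(\tau/\sigma_j)(\tau+b_j)F_{kj}$, and so $|q_{kj}|\le\gamma\Theta\lambda_k\varepsilon F_{kj}$ by \eqref{eq:qbound}. Using $\varepsilon F\sigma\le\eta\sigma$, we obtain
\[
\sigma_kH^\omega_{kk}-\sum_{j\notin D,\,j\ne k}|H^\omega_{kj}|\sigma_j\ge\lambda_k\sigma_k\Bigl[1-\varepsilon\Theta-\gamma\Theta\eta\Bigl(1+\frac1{1-\varepsilon\rho}\Bigr)\Bigr].
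\]
The assumed bound on $\varepsilon$, together with $M=1$ and $(1-\rho)e^{\rho}\le1$, gives
\[
1-\varepsilon\Theta\ge\frac{4\rho}{1+3\rho},\qquad \Theta\eta\le\frac{\rho}{1+3\rho},\qquad \gamma\le\frac{2+3\rho}{1+3\rho},\qquad\frac1{1-\varepsilon\rho}\le1+\rho .
\]
Since $(2+3\rho)(2+\rho)\le4(1+3\rho)$, the bracket is nonnegative. Applying \eqref{eq:schur} to the off-diagonal part shows that the block of $H^\omega$ outside $D$ is positive semidefinite. Lemma~\ref{lem:corner} completes the proof.
\end{proof}

\subsubsection{Comparison with the mean-field Hessian}

For Theorem~\ref{thm:sharp} we consider only states whose densities also satisfy \eqref{eq:second}. This class contains the states in \eqref{eq:phi} and is closed under all the operations above, so the preceding lemmas apply within it. Constants $C$ depend only on $\rho$ and $M$ and may change from line to line.

For a state $\omega$, define slopes and curvatures by
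\[
(m_j,c_j):=\begin{cases}\bigl(b_j\lambda_j,\ \lambda_j+b_jg_j'(0)\bigr),&j\notin D,\\ (1,0),&j\in D.\end{cases}
\]
With $m:=\diag(m_j)$, set
\[
\Gamma:=(I-Am)^{-1},\qquad\theta:=(I-A^\top m)^{-1}\1,\qquad d_j:=\theta_jc_j,\qquad \widehat H^\omega:=\Gamma^\top\diag(d)\,\Gamma .
\]
The matrix $\widehat H^\omega$ is the Hessian that results when each response is replaced by its mean. We have $0\le m_j\le1$, $0\le\Gamma\le G$, $\1\le\theta\le\Theta\1$ and
\begin{equation}\label{eq:d}
(1-\varepsilon)\lambda_j\le d_j\le C\lambda_j\le C/\sigma_j .
\end{equation}
From $\Gamma^\top=I+mA^\top\Gamma^\top$ we obtain the counterpart of \eqref{eq:recursion},
\begin{equation}\label{eq:mfrecursion}
\widehat H^\omega_k=d_k\Gamma_k+m_k(A^\top\widehat H^\omega)_k .
\end{equation}

For a second state $\tilde\omega$, let $\delta_l:=|m_l-\tilde m_l|+\sigma_l|c_l-\tilde c_l|\le C$ and $\Delta:=\diag(\delta)$. The resolvent identity gives
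\begin{equation}\label{eq:resolvent}
|\Gamma-\tilde\Gamma|\le F\Delta G,\qquad|\theta-\tilde\theta|\le\Theta F^\top\delta,\qquad\sigma_j|d_j-\tilde d_j|\le C(G^\top\delta)_j .
\end{equation}
If $\tilde\omega=\omega^a$, then
\begin{equation}\label{eq:aging}
\delta_l\le CY_l/\sigma_l .
\end{equation}
This is clear for $l\in D'$. For $l\notin D'$, put $T(y):=\Prob(t_l\ge y)$. The slope and the curvature in $\omega^a$ are the values of $b_lg_l/T$ and $(g_l+b_lg_l')/T$ at $y=X_l$. By \eqref{eq:loglip}, \eqref{eq:second} and $g_l/T\le1/\sigma_l$, their derivatives are bounded by $C/\sigma_l$ and $C/\sigma_l^2$. This proves \eqref{eq:aging}.

The next two lemmas compare the terms of \eqref{eq:recursion} and \eqref{eq:mfrecursion}.

\begin{lemma}[Stability under one default]\label{lem:stability}
For $k\notin D$ and $0\le y\le b_k$,
\[
\E\bigl\|\bigl(A^\top(\widehat H^{\omega_y}-\widehat H^\omega)\bigr)_k\bigr\|\le C\alpha .
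\]
\end{lemma}

\begin{proof}
Let $\tilde\omega=\omega_y$. For $l\ne k$, apply \eqref{eq:aging} and Lemma~\ref{lem:moments} to $\omega+k$. This gives $\E\delta_l\le CyF_{lk}/\sigma_l\le C\alpha$. Changing the three factors of $\widehat H$ one at a time, we get
\[
|\widehat H^{\tilde\omega}-\widehat H^\omega|\le(F\Delta G)^\top\diag(d)\,G+G^\top\diag(|d-\tilde d|)\,G+G^\top\diag(\tilde d)\,F\Delta G .
\]
Multiply by $e_k^\top A^\top$ on the left and by $\sigma$ on the right. By \eqref{eq:d} and \eqref{eq:resolvent}, the three terms are bounded by
\[
C(F^\top\delta)_k,\qquad C(F^\top G^\top\delta)_k,\qquad C\sum_{j,l}F_{jk}F_{jl}\frac{\sigma_l}{\sigma_j}\delta_l .
\]
Their sum is at most $C\sum_l\nu_l\delta_l$, where $\nu_l:=(GF)_{lk}+\sum_jF_{jk}F_{jl}\sigma_l/\sigma_j$. By \eqref{eq:matrix}, $\sum_l\nu_l\le2\Theta^2$ and $\nu_k\le2\alpha\Theta^2$. Since $\delta_k\le C$, taking expectations proves the claim.
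\end{proof}

\begin{lemma}[The remainder term]\label{lem:remainder}
For $k\notin D$, we have $\|q_k-d_k\Gamma_k\|\le C\alpha\lambda_k\sigma_k$.
\end{lemma}

\begin{proof}
\noindent\textbf{First-order approximation.} For an arbitrary state and shock $a$, let $\pi_j:=\E S_j(X)-m_j\E X_j$, which vanishes for $j\in D$. Taking expectations in \eqref{eq:cascade} gives
\begin{equation}\label{eq:firstorder}
\E X=\Gamma a+\Gamma A\pi,\qquad\Psi(a)=\theta^\top(ma+\pi).
\end{equation}
For $j\notin D$, let $X^\circ\le X$ be the cascade in which $j$ is immune. It is independent of $t_j$. Moreover, $N_j=\1_{\{t_j<X_j^\circ\}}$, and $X=X^\circ$ if $N_j=0$. Write
\[
S_j(X)-m_jX_j=\bigl[(X_j-t_j)^+-m_j(X_j-X_j^\circ)\bigr]+b_j(N_j-\lambda_jX_j^\circ).
\]
The bracket is at most $X_jN_j$ in absolute value. The last term has expectation $b_j\E\int_0^{X^\circ_j}(g_j(t)-g_j(0))\,dt$, and $|g_j'|\le M/\sigma_j^2$. With $\hat a=Ga$, inequality \eqref{eq:secondmoment} yields
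\begin{equation}\label{eq:pi}
|\pi_j|\le M\,\E[X_jY_j]/\sigma_j\le C\bigl(\hat a_j^2/\sigma_j+\alpha(G\hat a)_j\bigr).
\end{equation}

\noindent\textbf{Approximation of $Q$.} From now on, $X$, $Y$, $\omega'$ and $P$ belong to the cascade of $\omega-k$ with shock $\tau e_j$, while $\theta$, $d$ and $\Gamma$ belong to $\omega$. For small $\tau$, \eqref{eq:basic} gives $X_k+b_k\le2\Theta\sigma_k$.

Apply the first step to $\omega'$ with shock $ye_k$, where $0\le y\le2\Theta\sigma_k$. Here $\pi_k=0$, and $\hat a_l=yF_{lk}\le C\alpha\sigma_l$ for $l\ne k$. Summing \eqref{eq:pi} gives $\sum_l|\pi_l|\le C\alpha y$. By \eqref{eq:firstorder}, $|P(y)-\theta_k^{\omega'}y|\le C\alpha y$. Next compare $\omega'$ with $\omega$ by \eqref{eq:resolvent}, using \eqref{eq:aging} for $l\neq k$ and $F_{kk}\le\alpha\Theta$ for $l=k$. We obtain
\[
|P(y)-\theta_ky|\le C\xi y,\qquad\text{where }\xi:=\alpha+\sum_lG_{lk}\frac{Y_l}{\sigma_l}\ge\frac{X_k}{\sigma_k}.
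\]
On $[0,X_k]$ we have $g_k\le C\lambda_k$, and hence $|g_k'-g_k'(0)|\le C\lambda_k\xi/\sigma_k$ by \eqref{eq:second}. On the same interval, $|P(y+b_k)-\theta_kb_k|\le C\xi\sigma_k$. Inserting these estimates into \eqref{eq:Q} gives
\[
|Q-d_kX_k|\le C\lambda_k\xi X_k .
\]
By Lemma~\ref{lem:moments},
\[
\E[\xi X_k]\le\alpha\tau G_{kj}+2\alpha\Theta\tau\sum_lG_{lk}\frac{\sigma_k}{\sigma_l}(G^2)_{lj}+\mathcal O(\tau^2).
\]

\noindent\textbf{Approximation of $\E X_k$.} Apply the first step to $\omega-k$ with shock $\tau e_j$. This gives
\[
|\E X_k-\tau\Gamma^{\omega-k}_{kj}|\le C\alpha\tau(FG^2)_{kj}+\mathcal O(\tau^2).
\]
Also, $|\Gamma_{kj}^{\omega-k}-\Gamma_{kj}|\le CF_{kk}G_{kj}\le C\alpha G_{kj}$ by \eqref{eq:resolvent}. Combine the estimates, divide by $\tau$ and let $\tau\downarrow0$. With $d_k\le C\lambda_k$, we find
\[
|q_{kj}-d_k\Gamma_{kj}|\le C\alpha\lambda_k\Bigl(G_{kj}+(FG^2)_{kj}+\sum_lG_{lk}\frac{\sigma_k}{\sigma_l}(G^2)_{lj}\Bigr).
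\]
Multiplying by $\sigma_j$ and summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $U^\omega:=H^\omega-\widehat H^\omega$, which is symmetric. Let $\Lambda$ be the supremum of $\|U^\omega_k\|$ over all states and banks. It is finite by Lemma~\ref{lem:uniform} and \eqref{eq:d}. For $k\in D$, \eqref{eq:mixture} and \eqref{eq:mfrecursion} give $\|U_k^\omega\|\le\rho\Lambda$. For $k\notin D$, subtracting \eqref{eq:mfrecursion} from \eqref{eq:recursion} gives
\[
U_k^\omega=q_k-d_k\Gamma_k+\lambda_k\int_0^{b_k}\E\Bigl[(A^\top U^{\omega_y})_k+\bigl(A^\top(\widehat H^{\omega_y}-\widehat H^\omega)\bigr)_k\Bigr]dy .
\]
By Lemmas~\ref{lem:stability} and~\ref{lem:remainder}, $\|U^\omega_k\|\le\lambda_k\sigma_k(C_1\alpha+\rho\Lambda)$ for some $C_1=C_1(\rho,M)$. Hence $\Lambda\le C_1\alpha\Theta$, and $\|U_k^\omega\|\le C_1\alpha\Theta\lambda_k\sigma_k$ for $k\notin D$. Write $\|v\|_\lambda^2:=\sum_j\lambda_jv_j^2$. For $v$ vanishing on $D$, \eqref{eq:schur} yields
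\[
|v^\top U^\omega v|\le C_1\alpha\Theta\|v\|_\lambda^2 .
\]

It remains to bound $\widehat H^\omega$ from below. Let $V:=\Gamma v$, so that $V-v=AmV$. Since $v$ vanishes on $D$,
\[
V-v=(I-AI_D)^{-1}Am(I-I_D)V,\qquad\text{and so}\qquad|V_j-v_j|\le\sum_kF_{jk}\lambda_k\sigma_k|V_k| .
\]
By the Cauchy--Schwarz inequality and $\lambda_k\sigma_k\le1$,
\[
\|V-v\|_\lambda^2\le\sum_j\lambda_j(F\sigma)_j\sum_kF_{jk}\lambda_kV_k^2\le(\rho\Theta)^2\|V\|^2_\lambda .
\]
Thus $\|v\|_\lambda\le(1+\rho\Theta)\|V\|_\lambda=\Theta\|V\|_\lambda$. By \eqref{eq:d}, $v^\top\widehat H^\omega v=\sum_jd_jV_j^2\ge(1-\varepsilon)\|V\|_\lambda^2$. Altogether,
\[
v^\top H^\omega v\ge\bigl((1-\varepsilon)\Theta^{-2}-C_1\alpha\Theta\bigr)\|v\|_\lambda^2 .
\]
This is nonnegative for $\varepsilon\le1-C_1\Theta^3\alpha$, and Lemma~\ref{lem:corner} completes the proof.
\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

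Here all banks have $\bar p_i=1$ and $R_i=0$, and $b=(1-\beta)/\beta$. If $Z$ is exponential with mean $s$ and $u\ge0$, then
\[
\varphi_s(u):=\E\bigl[(u-Z+b)\1_{\{Z<u\}}\bigr]=u-(s-b)(1-e^{-u/s}).
\]
This function is strictly increasing, and it is strictly concave if $s<b$.

\medskip
\noindent\textbf{Verification of Example~\ref{ex:margin}.} Let $N:=\lfloor\rho/\alpha\rfloor$. Let $u$ be the value of $u_i(x)$ at the center, and let $v$ be its common value at the leaves. With $S$ the response of the center and $\psi(u):=\E e^{-\alpha S/(2b)}$,
\[
\Phi/\beta=(1+N\alpha)\varphi_{b/\varepsilon}(u)+N(v-b)+Nb\,e^{-v/(2b)}\psi(u).
\]
The determinant of the Hessian at $u=v=0$ has the sign of
\[
(1+N\alpha)\varphi''_{b/\varepsilon}(0)+Nb\bigl(\psi''(0)-\psi'(0)^2\bigr).
\]
With $y:=\alpha/2$, differentiation gives
\[
\varphi_{b/\varepsilon}''(0)=\frac{\varepsilon(1-\varepsilon)}b,\qquad\psi'(0)=-\frac\varepsilon b(1-e^{-y}),\qquad\psi''(0)=\frac{\varepsilon^2(1-e^{-y})-\varepsilon ye^{-y}}{b^2}.
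\]
So the sign is that of $(1+N\alpha)(1-\varepsilon)-Ne^{-y}\bigl(y-\varepsilon(1-e^{-y})\bigr)$. We have $e^{-y}(y-1+e^{-y})\ge y^2/4$ for $0\le y\le1/2$, and $\rho/2\le N\alpha\le1$. The expression is therefore at most $2(1-\varepsilon)-\alpha\rho/32<0$. By continuity, the determinant is negative for small $u,v>0$. \qed

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use the following known fact \cite{AK,BK}. For some $c_0>0$, it is NP-hard to approximate the size of a maximum cut of a $3$-regular graph $(\mathcal V,\mathcal E)$ within $c_0|\mathcal V|$.

Given such a graph, create one bank for each vertex and each edge, so that $|\bar p|=5|\mathcal V|/2$. Each vertex bank owes $\ell>0$ to each of its three edge banks, and all other liabilities are external. Vertex banks have $\bar x_i=1/2$ and exponential $Z_i$ with mean $b/\varepsilon$. Edge banks have $\bar x_i=0$ and exponential $Z_i$ with mean $2b$. For small $\ell$, all required conditions hold with $\bar\sigma=b/\varepsilon$, $z_i=0$ and $M=1$.

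Given the responses $S_i$ and $S_j$ of its debtors, an edge bank has expected response $\varphi_{2b}(1-2\ell+\beta\ell(S_i+S_j))$. Put $\psi(x_i):=\E e^{-\beta\ell S_i/(2b)}$ and $C_0:=\beta be^{-(1-2\ell)/(2b)}$. By independence,
\[
J(x)=\mathrm{const}\cdot|\mathcal V|+\sum_{i\in\mathcal V}\bigl(\kappa x_i+\beta(1+3\beta\ell)\varphi_{b/\varepsilon}(1-x_i)\bigr)+C_0\sum_{\{i,j\}\in\mathcal E}\psi(x_i)\psi(x_j).
\]
The function $\psi$ is strictly increasing, and it tends to $1$ in $C^2([0,1/2])$ as $\ell\to0$. Since $\varepsilon>1$, the function $J$ is thus concave in each coordinate once $\ell$ is small, independently of the graph. Its minimum is then attained at a point $x_i=(1+\chi_i)/4$ with $\chi_i\in\{-1,1\}$.

At such points, $\psi(x_i)=\psi_0+\psi_1\chi_i$ with $\psi_1>0$. The term of $J$ that is linear in $\chi_i$ has coefficient
\[
\frac\kappa4-\frac{\beta(1+3\beta\ell)}2\bigl(\varphi_{b/\varepsilon}(1)-\varphi_{b/\varepsilon}(1/2)\bigr)+3C_0\psi_0\psi_1 .
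\]
As $\psi_1\to0$ for $\ell\to0$, we can fix a small $\ell$ and a $\kappa>0$ for which this coefficient vanishes. Then
\[
J=J_0|\mathcal V|-2C_0\psi_1^2\operatorname{cut}(\chi),
\]
where no constant depends on the graph. This proves (i).

For (ii), take disjoint copies of the complete bipartite graph $K_{3,3}$. The maximum cut contains all edges. The graph is vertex-transitive, so a fair allocation $x$ is constant on $\mathcal V$. Round its coordinates independently to $\{0,1/2\}$, preserving their means. By concavity in each coordinate, the expected cost does not increase, and each edge is cut with probability at most $1/2$. Hence $J(x)\ge J^*+C_0\psi_1^2|\mathcal E|$.
\end{proof}

\subsection{Proof of the optimality guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Constants now depend on $\beta,\bar\sigma,\rho$ and $M$. By \eqref{eq:phi}, \eqref{eq:mixture} and Lemma~\ref{lem:uniform}, $\Phi$ is $C^2$ on $\{x\le\bar x\}$. By \eqref{eq:schur}, there is a constant $\Lambda$ with
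\[
|v^\top\nabla^2\Phi\,v|\le\Lambda\|v\|_*^2,\qquad\text{where }\|v\|_*^2:=\sum_kv_k^2/\sigma_k .
\]
Part (i) follows from convexity and Jensen's inequality. For (ii), average a minimizer over all permutations that preserve $L$ and the features. These leave $J$ and $\mathcal X$ invariant.

\medskip
\noindent\textbf{Inexact gradient steps.} We recall the standard estimate for projected gradient descent. Let $J_\mu(x):=J(x)+\mu\sum_ix_i$, and let $\mathcal C$ be $[0,\bar x]$ or $\mathcal X$. Start at $x^0=0$, and let $x^{t+1}$ minimize $\langle\hat g^t,x\rangle+\frac\Lambda2\|x-x^t\|_*^2$ over $\mathcal C$, where $\hat g^t$ approximates $\nabla J_\mu(x^t)$. For $y\in\mathcal C$, smoothness, convexity and the optimality of $x^{t+1}$ give
\[
J_\mu(x^{t+1})-J_\mu(y)\le\frac\Lambda2\bigl(\|y-x^t\|_*^2-\|y-x^{t+1}\|_*^2\bigr)+\langle\nabla J_\mu(x^t)-\hat g^t,x^{t+1}-y\rangle .
\]
Assumption~\ref{ass:risk} implies $\bar x\le\bar p$. So the average $\hat x$ of $x^1,\dots,x^T$ satisfies
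\begin{equation}\label{eq:pgd}
J_\mu(\hat x)-J_\mu(y)\le\frac{C|\bar p|}T+\frac CT\sum_{t<T}\sum_k\sigma_k\bigl|\partial_kJ_\mu(x^t)-\hat g_k^t\bigr| .
\end{equation}

\medskip
\noindent\textbf{Local gradients.} Let $-\sigma\le x\le\bar x$ and put $\bar S:=\bar p/\beta+G\sigma\le C\sigma$. The buffers satisfy $-t\le\bar p-A\bar p/\beta+\sigma$, which gives $S(A\bar S)\le\bar S$. Hence all responses in the cascade are at most $\bar S$.

Let $\Phi_i$ be the expected shortfall of bank $i$. Let $\Phi_i^r$ be the same quantity when the set $O$ of banks at distance more than $r$ from $i$ is made immune. The true cascade is dominated by this truncated cascade with the additional shock $AI_O\bar S$, where $I_O$ is the projection onto $O$. Since $(A^h)_{ij}=0$ for $j\in O$ and $h\le r$, Lemmas~\ref{lem:restart} and~\ref{lem:moments} give
\[
0\le\Phi_i-\Phi_i^r\le(FI_O\bar S)_i\le C\rho^r\sigma_i .
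\]
Both functions have a representation \eqref{eq:phi} with $w=e_i$. By Lemma~\ref{lem:uniform}, their second derivatives in a direction $0\le v\le\sigma$ are bounded by $\gamma\Theta(G^2\sigma)_i\le C\sigma_i$. For $x\in[0,\bar x]$, a Taylor expansion between $x$ and $x-\rho^{r/2}v$ therefore gives $|\partial_v(\Phi_i-\Phi_i^r)(x)|\le C\rho^{r/2}\sigma_i$.

Put $\Phi^r:=\sum_i\Phi_i^r$ and sum over $i$. Take for $v$ the restriction of $\sigma$ to the coordinates where $\nabla(\Phi-\Phi^r)$ is positive, and then to those where it is negative. This yields
\begin{equation}\label{eq:localgradient}
\sum_k\sigma_k|\partial_k\Phi(x)-\partial_k\Phi^r(x)|\le C\rho^{r/2}|\bar p| .
\end{equation}
The derivative $\partial_k\Phi^r(x)$ is continuous and depends only on the network and the injections within distance $2r$ of $k$. By \eqref{eq:markov} and Lemma~\ref{lem:moments}, it is at least $-\sum_iG_{ik}\ge-\Theta$.

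\medskip
\noindent\textbf{Proof of (iii).} Take $r:=\lceil2\log K/\log(1/\rho)\rceil$ and $T:=\lfloor K/(2r)\rfloor$. If $T=0$, then $K$ is bounded in terms of $\rho$, and $x=0$ suffices. Otherwise, run the iteration on $\mathcal C=[0,\bar x]$ with $\hat g^t=(\kappa+\mu)\1+\nabla\Phi^r(x^t)$. The projection acts on each coordinate separately. So $\hat x_k$ is a function of $\mu$ and of the $K$-hop neighborhood of $k$, and it does not use labels.

The vector $\hat x$ is continuous in $\mu$ and equals zero for $\mu\ge\Theta$. Let the global step choose the least $\mu\ge0$ for which $\sum_i\hat x_i\le B$. Then either $\mu=0$ or the budget is exhausted. In both cases, a minimizer $x^*\in\mathcal X$ satisfies $J(\hat x)-J^*\le J_\mu(\hat x)-J_\mu(x^*)$. By \eqref{eq:pgd} and \eqref{eq:localgradient}, this is at most $C(1/T+\rho^{r/2})|\bar p|$, which proves (iii).

\medskip
\noindent\textbf{Proof of (iv).} Run the iteration on $\mathcal C=\mathcal X$ with $\mu=0$. Estimate $\partial_k\Phi(x^t)$ by a backward difference with step $h\sigma_k$, where $h\le1$, and estimate each value of $\Phi$ from $N$ fresh samples. Every sampled loss is at most $\sum_i\bar S_i\le C|\bar p|$. Hence \eqref{eq:pgd} gives
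\[
\E J(\hat x)-J^*\le C\Bigl(\frac1T+h+\frac{n}{h\sqrt N}\Bigr)|\bar p| .
\]
Choose $1/T$ and $h$ of order $\delta$, and $N$ of order $n^2/\delta^4$. Each cascade is computed by enlarging the default set and solving at most $n$ linear systems, as in \cite{RV}. Each projection onto $\mathcal X$ amounts to solving one piecewise linear equation for a scalar multiplier. The total work is therefore polynomial in $n$ and $1/\delta$.
\end{proof}

\end{document}
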